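# Sharp cooling conditions for simulated annealing with a record-dependent temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Locatelli's annealing algorithm for continuous global optimization, in which candidates are drawn near the current point and a decreasing temperature $t_k$ is used only within a margin $\bar\varepsilon$ of the best value found. For every continuous objective function on a compact connected set of full support, the critical value of $\limsup t_k\log k$ is shown to be $\min\{\bar\varepsilon,D\}$, where $D$ is the depth of the problem. For Lipschitz functions on convex sets, reversible candidate distributions and almost every $\bar\varepsilon<D$, we give a series whose divergence is necessary and sufficient for convergence. For quadratic local minima in dimension $d$ this series is $\sum t_k^{1-d/2}e^{-\bar\varepsilon/t_k}$.

SIMULATED ANNEALING; CONTINUOUS GLOBAL OPTIMIZATION; COOLING SCHEDULE; CRITICAL DEPTH

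AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 60J20; SECONDARY 90C26

## 1. Introduction

Simulated annealing, introduced in [2] and [11], minimizes a function by a random search that accepts uphill moves with a probability governed by a temperature. For finite state spaces, Hajek [9] determined how fast the temperatures $t_k$ may decrease. Under weak reversibility, the algorithm converges if and only if $\sum e^{-d^*/t_k}=\infty$, where $d^*$ is the largest depth of a non-global local minimum. For continuous spaces, sufficient conditions were given in [1] and [8].

Locatelli [12] proposed an algorithm with local moves whose temperature equals $t_k$ when the current value is within $\bar\varepsilon$ of the record, and equals the gap to the record otherwise. He proved convergence for small enough $\bar\varepsilon$ when $t_k\ge c/\log k$ with $c>N\Delta F$. Here $N$ is a number of steps sufficient to reach the optimal region and $\Delta F$ is the largest increase of the function in one step. He asked for a smaller constant that would give a necessary and sufficient condition like Hajek's. Sufficient conditions for related algorithms appear in [13] and [14].

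The idea that extra noise above a threshold truncates the barriers is also found in Fang, Qian and Gong [6], for diffusions. Choi developed it for finite state spaces [4] and for kinetic diffusions [3], including thresholds tuned by the running minimum. The annealing theorems of these papers give sufficient conditions, with a constant strictly above a 'clipped' critical height. Wang and Zhu [15] give an integral test at critical cooling for a different question, namely passages of a continuous-time process between two globally optimal wells. We know of no earlier necessary condition for Locatelli's algorithm.

Section 2 states the algorithm and the basic assumptions. In Section 3 we prove that the critical constant is exactly $\min\{\bar\varepsilon,D\}$, where $D$ is the analogue of Hajek's depth (Theorem 1). The function need only be continuous, the candidate distribution need not be symmetric, and $\bar\varepsilon$ is arbitrary. In particular, a convergent schedule can be chosen with no knowledge of the function.

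In Section 4 we decide all non-increasing schedules, including the critical ones, for Lipschitz functions on convex sets, reversible candidate distributions and almost every $\bar\varepsilon<D$ (Theorem 2). The criterion contains a prefactor, and we deduce that in general no constant makes Hajek's series the right test.

Three ideas in the proofs come from earlier work: observing the process near finitely many minima [7], balancing transitions across cuts [5], and bounding a spectral gap by paths of low height [10].

## 2. The algorithm and the assumptions

We minimize $f$ over $X\subset\mathbb R^d$. Let $f^*$ be the minimum value, $O$ the set of global minima, and $B_\varepsilon=\{x\in X:f(x)\le f^*+\varepsilon\}$. We write $\mu$ for Lebesgue measure and $S(x,R)$ for an open ball. Neighbourhoods are relative to $X$.

Let $x_k$ be the current point, $f_k^*=\min_{l\le k}f(x_l)$ the *record*, and $f^*_\infty=\lim f_k^*$. Step $k$ draws a candidate $y$, which is rejected if $y\notin X$. Otherwise it becomes $x_{k+1}$ with probability $\exp\{-(f(y)-f(x_k))_+/c_k\}$, where, for a fixed $\bar\varepsilon>0$,

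$$
c_k=\begin{cases}f(x_k)-f_k^*&\text{if } f(x_k)-f_k^*>\bar\varepsilon,\\ t_k&\text{otherwise.}\end{cases}
$$

After a rejection, $x_{k+1}=x_k$. We call the step *hot* in the first case and *cold* in the second. A hot step accepts every feasible candidate with probability at least $\exp\{-(\max f-f^*)/\bar\varepsilon\}$.

The following assumptions hold throughout.

1. The set $X$ is compact and connected, its non-empty relatively open subsets have positive measure, and $f$ is continuous.
2. There are $R,a,b>0$ such that, given the past, the candidate has on $X$ a density that lies in $[a,b]$ on $S(x_k,R)\cap X$ and vanishes on the rest of $X$. The density may depend on the whole past.
3. The deterministic sequence $t_k>0$ is non-increasing and tends to $0$.

These cover the setting of [12], after replacing $X$ there by the closure of its interior. Unlike [12], we do not require $O$ to be finite or $\bar\varepsilon$ to be small. We say that the algorithm *converges* if $P(x_k\in B_\varepsilon)\to1$ for every $\varepsilon>0$ and every starting point.

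A *path* is a finite sequence in $X$ whose consecutive points are less than $R$ apart. Its *height* is the largest value of $f$ on it. Let $h(x,y)$ be the infimum of the heights of paths from $x$ to $y$, so that

$$h(x,z)\le\max\{h(x,y),h(y,z)\}.\tag{1}$$

With $h(x,O)=\inf_{y\in O}h(x,y)$, set

$$D=\sup_{x\in X}\,[h(x,O)-f(x)],\qquad D^*=\min\{\bar\varepsilon,D\},\qquad\theta=\limsup_{k\to\infty}t_k\log k.$$

If every point is joined to $O$ by a path with at most $N$ uphill steps, each rising by at most $\Delta F$, then $D^*\le D\le N\Delta F$.

*Block $n$* is the interval of times $k$ with $n\le1/t_k<n+1$. Let $L_n$ be its length. The series $\sum e^{-c/t_k}$ converges for $c>\theta$. It diverges for $0\le c<\theta$, since its first $k$ terms add up to at least $ke^{-c/t_k}$. As it is comparable with $\sum L_ne^{-cn}$,

$$L_n\ge e^{cn}\text{ infinitely often if }c<\theta,\qquad L_n\le e^{cn}\text{ eventually if }c>\theta.\tag{2}$$

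Estimates below are conditional on the past. They also apply if the algorithm is started at any time from a point $x$ with any initial record in $[f^*,f(x)]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, and $\kappa$ denotes such a constant. Constants may depend on the problem and on fixed parameters such as $\eta$ and $H$ below, but not on $n$, the time or the past. The block index $n$ is always assumed large.

## 3. The critical constant

Call $z$ a *trap* if $f\ge f(z)$ on $S(z,R)\cap X$. Two traps less than $R$ apart have the same value. Choose distinct traps $z_1,\dots,z_p$, the *centres*, such that every trap is less than $R/2$ from one of them. Put

$$m_i=f(z_i),\qquad h_{ij}=h(z_i,z_j),\qquad h_{iI}=\min_{j\in I}h_{ij},\qquad I_0=\{i:m_i=f^*\}.$$

For $\eta>0$, the open set

$$W=\bigcup_i\{x\in X:\|x-z_i\|<R/2,\ f(x)<m_i+\eta\}$$

contains all traps. Split it into *wells* $W_1,\dots,W_p$ according to the nearest centre, breaking ties by index, and write $W_I=\bigcup_{i\in I}W_i$. Then $W_i$ contains a neighbourhood of $z_i$, lies in $S(z_i,R/2)$, and satisfies $m_i\le f<m_i+\eta$. The number $p$ does not depend on $\eta$.

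Let $k^+$ be the first time after $k$ at which the algorithm is in $W$. If $x_k\in W$, the piece $x_k,\dots,x_{k^+}$ is an *excursion*. A *descent* is a path along which $f$ does not increase.

**Lemma 1.** *There is $\alpha>0$ such that from every $x\notin W$ one step lowers $f$ by at least $\alpha$ with probability at least $a\alpha$. Consequently $P(k^+-k>l)\lesssim e^{-\kappa l}$, every point has a descent to a centre, and $D=\max_i(h_{iI_0}-m_i)$.*

*Proof.* A point $x\notin W$ is not a trap, so $f$ is smaller at some point of $S(x,R)\cap X$. By continuity, Assumption 1 and compactness of $X\setminus W$, there is $\alpha>0$ with
$$\mu\{y\in S(x,R)\cap X:f(y)\le f(x)-\alpha\}\ge\alpha\qquad(x\notin W).$$
A bounded number of such moves leads to $W$, and from $W_i$ one can descend to $z_i$. If $x$ has a descent to $z_i$, then (1) gives $h(x,O)-f(x)\le h(z_i,O)-m_i$. Finally $h(z_i,O)=h_{iI_0}$, since every global minimum is a trap. ∎

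The next lemma bounds the probability of a climb without any symmetry of the candidate distribution.

**Lemma 2.** *Let $k$ be in block $n$. The probability that, from time $k$, a value at least $s$ is reached by time $k^+$ using only cold steps is $\lesssim e^{-n(s-f(x_k))}$, uniformly in $s$.*

*Proof.* Let $V(u)=\mu\{f\le u\}$, $A=2b/(a\alpha)$, and
$$\phi(u)=\inf_{u'\ge u}\exp\{nu'-AV(u')\}.$$
The function $\phi$ is non-decreasing and $e^{nu-A\mu(X)}\le\phi(u)\le e^{nu}$. Consider a cold step, at time $k$ or later, from a point of value $u$. By lower semicontinuity the infimum defining $\phi(u)$ is attained at some $u'$. Candidates with $f(y)\le u'$ do not increase $\phi\circ f$. The others contribute to its expected increase at most
$$b\int_{f>u'}e^{nu-AV(f(y))}dy\le b\phi(u)\int_{f>u'}e^{-A[V(f(y))-V(u')]}dy\le\frac{b\phi(u)}A.$$
The last inequality holds because $\mu\{f>u',\ V(f)-V(u')\le v\}\le v$ for every $v\ge0$.

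For large $n$ we have $\phi(u-\alpha)\le\phi(u)/2$. Outside $W$, therefore, downhill moves contribute an expected decrease of at least $a\alpha\phi(u)/2=b\phi(u)/A$. Thus the first step multiplies the mean of $\phi\circ f$ by at most $1+b/A$. Afterwards $\phi(f(x_l))$, stopped at $k^+$ or before the first hot step, is a supermartingale. The maximal inequality gives the claim. ∎

Fix a level $H$ and write $\hat u=\min\{u,H\}$. For a non-empty proper subset $J$ of $\{1,\dots,p\}$, let $h(J)=\min\{h_{ij}:i\in J,\ j\notin J\}$. The *cost* of a path $u_0,\dots,u_N$ is the sum of $(f(u_{\ell+1})-f(u_\ell))_+$ over those $\ell$ with $f(u_\ell)\le H+\eta$.

**Lemma 3.** *For some $i\in J$ and $j\notin J$ there is a path from $z_i$ to $z_j$ of cost at most $\hat h(J)-\hat m_i+2\eta$.*

*Proof.* Let $A$ be the set of points with a descent to a centre indexed in $J$, and $A'$ the corresponding set for the complement of $J$. By Lemma 1, $A\cup A'=X$.

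Suppose $h(J)\le H$. A path of height at most $h(J)+\eta$ between the two groups of centres has consecutive points $u\in A$ and $v\in A'$. Reverse the descent from $u$ to $z_i$, step to $v$, and descend to $z_j$. The cost is at most $h(J)+\eta-m_i$.

Suppose $h(J)>H$. Since $X$ is connected, there is a path $u_0,\dots,u_N$ from the first group to the second along which $f$ changes by at most $\eta$ per step. Call a point low if $f\le H+\eta$ there. Let $u$ be the last low point of $A$ among $u_0,\dots,u_{N-1}$, or $u_0$ if there is none. Let $v$ be the first low point after $u$, or $u_N$ if there is none. Then $v\in A'$.

If $u$ is low, climb from a centre $z_i$, $i\in J$, to $u$ by a reversed descent, follow the path to $v$, and descend. Only the climb and the step out of $u$ count, so the cost is at most $H-m_i+2\eta$. If $u$ is not low, it is a centre $z_i$ with $\hat m_i=H$, and the same route has cost $0$. ∎

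We now compare the time spent in different wells.

**Lemma 4.** *Let $r\ge f^*$ and $H=r+\bar\varepsilon$. Let $\sigma\le\tau$ be stopping times such that every $k\in[\sigma,\tau)$ lies in block $n$ and satisfies $r\le f_k^*\le r+\eta$. Let $v_i$ be the expected number of these $k$ with $x_k\in W_i$, given the past at $\sigma$, and let $\rho_i=v_ie^{n\hat m_i}$. Then for every $i$ and every non-empty set $I$ of indices,*
$$\rho_i\le e^{6p\eta n}\Big(\max_{j\in I}\rho_j+e^{n\hat h_{iI}}\Big).\tag{3}$$

*Proof.* Fix $J$ and take the path $u_0=z_i,\dots,u_N=z_j$ of Lemma 3. Choose neighbourhoods $V_\ell$ of its points so small that:

- $V_0\subset W_i$ and $V_N\subset W_j$;
- points of consecutive neighbourhoods are less than $R$ apart;
- $f$ oscillates by at most $\eta/(2N+2)$ on each;
- $f>H+\eta$ on $V_\ell$ whenever $f(u_\ell)>H+\eta$.

Call $k\in[\sigma,\tau)$ a success if $x_k\in W_i$ and the next $N+1$ points lie in $V_0,\dots,V_N$. Every step from $\{f>H+\eta\}$ is hot. Any step in block $n$, hot or cold, accepts a rise $\delta$ with probability $\gtrsim e^{-n\delta}$. Discarding the last $N$ times of the block, we see that the expected number of successes is
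$$\gtrsim(v_i-N)\,e^{-n(\hat h(J)-\hat m_i+3\eta)}.$$

Among the excursions completed within $[\sigma,\tau]$, let $Y$ count those from $W_J$ to $W\setminus W_J$, and $Y'$ those in the opposite direction. These alternate, so $Y\le Y'+1$. All but at most $N$ successes contain an excursion counted by $Y$, and each such excursion belongs to at most $N+1$ successes. Hence there are at most $(N+1)(Y'+2)$ successes.

An excursion counted by $Y'$ has height at least $h(J)$, since adding the centres at its ends does not change its height. Its steps are cold until it first reaches a value at least $\hat h(J)$. Lemma 2, or the trivial bound for wells above $H$, gives
$$EY'\lesssim e^{-n(\hat h(J)-\eta)}\max_{j\notin J}\rho_j.$$
Costs are non-negative, so $\hat m_i\le\hat h(J)+2\eta$. Combining these estimates, for large $n$,
$$\min_{j\in J}\rho_j\le e^{5\eta n}\Big(\max_{j\notin J}\rho_j+e^{n\hat h(J)}\Big).\tag{4}$$

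Suppose now that (3) fails for some $i$ and $I$, and let $M$ be the bracket in (3). The nested sets $J_\ell=\{j:\rho_j>e^{6\ell\eta n}M\}$, $0\le\ell\le p$, all contain $i$ and miss $I$. So two consecutive ones coincide, say $J_\ell=J_{\ell+1}=J$. Since $h(J)\le h_{iI}$, (4) yields $e^{6\eta n}\le2e^{5\eta n}$, which is false for large $n$. ∎

**Lemma 5.** *In the setting of Lemma 4 the following hold.*

(a) *If only wells indexed in a set $U$ disjoint from $I$ are visited during $[\sigma,\tau)$, then*
$$E(\tau-\sigma)\lesssim1+\sum_{i\in U}e^{n(\hat h_{iI}-\hat m_i+6p\eta)}.$$

(b) *Let $s'<s\le H$, let $h_{iI}\le s'$ for all $i$ in a set $U$, let $m_j\le m$ for all $j\in I$, and let $\tau-\sigma\le L$. The expected number of excursions that start from $W_U$ during $[\sigma,\tau)$ and reach a value at least $s$ by cold steps is*
$$\lesssim e^{7p\eta n}\big(Le^{-n(s-m)}+e^{-n(s-s')}\big).$$
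*The first term can be omitted if $W_I$ is not visited during $[\sigma,\tau)$.*

*Proof.* For (a), Lemma 1 gives $E(\tau-\sigma)\lesssim1+\sum v_i$, and (3) applies with $\rho_j=0$ on $I$. For (b), Lemma 2 bounds the expectation by a constant times $e^{-n(s-\eta)}\sum_{i\in U}\rho_i$. Apply (3), with $\rho_j\le Le^{nm}$ or $\rho_j=0$ on $I$. ∎

The next two lemmas show that the algorithm keeps returning to the optimal region, and that this is enough for convergence.

**Lemma 6.** *If $\theta>D^*$, then $\liminf f(x_k)=f^*$ almost surely. If $\theta\ge\bar\varepsilon$, then almost surely either $\liminf f(x_k)=f^*$ or $f_\infty^*$ is one of the values $m_i>f^*$.*

*Proof.* For $r\ge f^*$ put $H=r+\bar\varepsilon$ and $I=I_0\cup\{i:m_i<r\}$. Let $D(r)=\max_{i\notin I}(\hat h_{iI}-\hat m_i)$, an empty maximum being $0$. Since $I\supset I_0$ and $m_i\ge r$ outside $I$, we have $D(r)\le D^*$. Moreover $D(r)<\bar\varepsilon$ unless $r$ is one of the values $m_i>f^*$.

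Suppose $\theta>D(r)$, and take $\eta$ with $D(r)+7p\eta<\theta$. By (2), infinitely many blocks have $L_n\ge e^{n(D(r)+7p\eta)}$. By Lemma 5(a) and Markov's inequality, the probability that the record stays in $[r,r+\eta]$ throughout such a block while $W_I$ is avoided is $\lesssim e^{-p\eta n}$. By the Borel–Cantelli lemma, $W_I$ is visited infinitely often, almost surely on $\{r\le f_\infty^*<r+\eta\}$.

For $r=f^*$, letting $\eta\to0$ gives $\liminf f(x_k)=f^*$ almost surely on $\{f^*_\infty=f^*\}$. For $r>f^*$ and small $\eta=\eta_r$ we have $W_I\subset\{f<r\}$, so $P(r\le f_\infty^*<r+\eta_r)=0$. Any family of intervals $[r,r+\eta_r)$ has a countable subfamily with the same union. Both claims follow. ∎

**Lemma 7.** *If $\liminf f(x_k)=f^*$ almost surely, then $P(x_k\in B_\varepsilon)\to1$ for every $\varepsilon>0$.*

*Proof.* We may assume $\varepsilon\le\bar\varepsilon$. Take $r=f^*$, $H=f^*+\bar\varepsilon$, $I=I_0$ and $\eta<\varepsilon/2$. We first show that, for small $\eta$,
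$$P(x_{k^+}\in W_I)\to1.\tag{5}$$
This is trivial if $I$ contains every index. Otherwise let $f^*=s_0<\dots<s_N$ be the distinct values of $\hat h_{iI}$, and let $U_\ell=\{i:\hat h_{iI}\le s_\ell\}$, so that $U_0=I$. Let $g>0$ be the least of the numbers $s_\ell-s_{\ell-1}$ and $\hat m_i-f^*$, $i\notin I$. Require $28p\eta\le g$.

Fix $k$ in block $n$, and let $\sigma$ be the first visit to $W_I$ in that block. We claim that
$$P(\sigma\le k,\ x_{k^+}\notin W_I)\lesssim e^{-gn/4}.\tag{6}$$
Put $\Lambda_0=0$, $\Lambda_\ell=\lceil e^{n(s_\ell-f^*-g/2)}\rceil$ for $\ell\ge1$, and $\sigma_\ell=\max\{\sigma,k-\Lambda_\ell\}$. On $\{\sigma\le k\}$ consider the following events, for $1\le\ell\le N$.

- $E_\ell$: an excursion starting in $[\sigma_\ell,k]$ leads from $W_{U_{\ell-1}}$ to $W\setminus W_{U_{\ell-1}}$.
- $E'_\ell$: $\sigma<k-\Lambda_\ell$, and all wells visited during $[k-\Lambda_\ell,k-\Lambda_{\ell-1}]$ are indexed in $U_\ell\setminus I$.

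By (1), the excursion in $E_\ell$ reaches a value at least $s_\ell$. It does so by cold steps, as $s_\ell\le H$. Hence $P(E_\ell)\lesssim e^{-gn/4}$ by Lemma 5(b). Lemma 5(a) and Markov's inequality give the same bound for $E'_\ell$.

Suppose none of these events occurs. We show by downward induction that all wells visited during $[\sigma_\ell,k^+]$ are indexed in $U_\ell$. This is clear for $\ell=N$. If it holds for $\ell$, then $W_I$ is visited during $[\sigma_\ell,\sigma_{\ell-1}]$, either because $\sigma_\ell=\sigma$ or because $E'_\ell$ fails. Since $E_\ell$ fails, the statement follows for $\ell-1$. The case $\ell=0$ proves (6).

Now let $K$ be the first time of a block $n_1$, and let $k\ge K$. For each block $n\ge n_1$ that has begun by time $k$, let $k_n$ be its last time not exceeding $k$. Apply (6) at all the $k_n$. Suppose none of the exceptional events occurs and $W_I$ is visited during $[K,k]$, the last such visit being in block $n$. Then $x_{k_n^+}\in W_I$. This forces $k_n^+>k$, so $k_n^+=k^+$. By hypothesis $W_I$ is visited infinitely often, and therefore
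$$\limsup_kP(x_{k^+}\notin W_I)\lesssim\sum_{n\ge n_1}e^{-gn/4}.$$
Letting $n_1\to\infty$ gives (5).

Finally fix $l$. To pass from $W_I$ to $X\setminus B_\varepsilon$ within $l$ steps, the algorithm must accept a cold rise of more than $\varepsilon/(2l)$. After time $k$ this has probability at most $le^{-\varepsilon/(2lt_k)}$, which tends to $0$. By (5) and Lemma 1, $\limsup_kP(x_{k+l}\notin B_\varepsilon)\lesssim e^{-\kappa l}$. Let $l\to\infty$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold.*

(i) *If $\limsup t_k\log k>\min\{\bar\varepsilon,D\}$, the algorithm converges.*

(ii) *If $\limsup t_k\log k<\min\{\bar\varepsilon,D\}$, then $P(f_\infty^*>f^*)>0$ for all starting points in a non-empty open set, and the algorithm does not converge.*

*Proof.* Part (i) follows from Lemmas 6 and 7.

For (ii), take a centre $z_j$ with $h(z_j,O)-m_j=D>0$. Put $m=m_j>f^*$, $s=m+D^*$, and $C=\{y:h(z_j,y)<s\}$. For $y\in C$, (1) gives $h(y,O)\ge m+D$, so $f(y)\ge m$ by the definition of $D$. Let $U=\{i:z_i\in C\}$ and $s'=\max_{i\in U}h_{ij}<s$. Choose $c\in(\theta,D^*)$ and $\eta$ with $7p\eta<\min\{D^*-c,s-s'\}$.

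Start in $W_j\subset C$. Until the algorithm leaves $C$, its record lies in $[m,m+\eta]$, its steps are cold, and the wells it visits are indexed in $U$. To leave $C$ it must reach a value at least $s$.

With positive probability it stays in $W_j$ until the beginning of any given block $n_1$. By Lemma 5(b), with $r=m$ and $I=\{j\}$, the conditional probability that it ever leaves $C$ is then
$$\lesssim\sum_{n\ge n_1}e^{7p\eta n}\big(L_ne^{-nD^*}+e^{-n(s-s')}\big).$$
By (2), this tends to $0$ as $n_1\to\infty$. Hence $P(f^*_\infty\ge m)>0$. ∎

Thus $t_k=c/\log(k+2)$ with any $c>\bar\varepsilon$ works for every problem satisfying Assumptions 1 and 2. Whenever $D\ge\bar\varepsilon$, every $c<\bar\varepsilon$ fails.

## 4. The exact criterion

Theorem 1 leaves the schedules with $\theta=D^*$ undecided. To treat them we add three assumptions.

4. The set $X$ is convex and $f$ is Lipschitz.
5. The candidate density is a fixed function $q(x_k,y)$, and $w(x)q(x,y)=w(y)q(y,x)$ for some measurable $w$ lying between two positive constants.
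6. We have $\bar\varepsilon<D$. For each $m_i>f^*$, the level $H=m_i+\bar\varepsilon$ differs from all the numbers $h_{jj'}$, and $\mu\{H<f\le H+s\}=O(s)$ as $s\downarrow0$.

Assumption 5 holds for symmetric densities. It also holds for the uniform distribution on $S(x,R)\cap X$, with $w(x)=\mu(S(x,R)\cap X)$. Assumption 6 holds for almost every $\bar\varepsilon\in(0,D)$, because the monotone function $u\mapsto\mu\{f\le u\}$ is differentiable almost everywhere.

The *components* of $\{f\le H\}$ are its classes of points joined by paths of height at most $H$. They are compact and at least $R$ apart. For a component $C$ put
$$m_C=\min_Cf,\qquad Z_C(t)=\int_Ce^{-(f(x)-m_C)/t}dx.$$
The minimum $m_C$ is attained at a trap, hence at a centre. A *cup* is a component $C$ of some set $\{f\le m+\bar\varepsilon\}$ with $m_C=m>f^*$. There are finitely many cups. There is at least one: since $\bar\varepsilon<D$, the argument at the start of the proof of Theorem 1(ii) shows that a centre of depth $D$ is a lowest point of a cup.

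Fix a value $m=m_i>f^*$ and let $H=m+\bar\varepsilon$. Choose $g>0$ such that no $h_{jj'}$ lies in $[H-2g,H]$ and no $m_j$ lies in $(m,m+g]$. Recall that $h_{jj}=m_j$. Choose $\eta$ such that $28p\eta\le g$, and $m_j+\eta\le m$ whenever $m_j<m$. Then centres of the same component satisfy $h_{jj'}<H-2g$. A well that meets a component lies inside it and below the level $H-g$.

A step out of a component must land in $\{f>H\}$. By Assumption 6, for a cold step from a point $x$ of the component, in block $n$ or later, this has probability at most
$$b\int_{f>H}e^{-n(f(y)-f(x))}dy\lesssim n^{-1}e^{-n(H-f(x))}.\tag{7}$$
By Lemma 1 it follows that, from a time $k$ in block $n$,
$$P(\text{the component is left by time }k^+\text{, using only cold steps})\lesssim1/n.\tag{8}$$

In Lemmas 8–10, $C$ is a component with $m_C\ge m$ and the record is at least $m$. All steps from $C$ are then cold, so the motion until the exit does not depend on the record. Define
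$$\lambda_n=\frac{e^{-n(H-m_C)}}{nZ_C(1/n)},\qquad M_n=\lceil e^{n(H-m_C-3g/4)}\rceil,\qquad T_n=\lceil e^{n(H-m_C-g/2)}\rceil.$$
Assumption 4 gives $\mu(C\cap\{f\le m_C+t\})\gtrsim t^d$ for small $t$. Hence $t^d\lesssim Z_C(t)\le\mu(X)$ and $\sum_nT_n\lambda_n<\infty$.

Apply Lemma 5(b) with record $m$, $s=H$, $s'=H-2g$, and $I$ consisting of a lowest centre of $C$. For any interval of at most $4T_n$ times in block $n$, it gives
$$P(\text{the first exit from }C\text{ occurs in an excursion starting in that interval})\lesssim e^{-gn/4}.\tag{9}$$

Let $\xi_k$ be the Markov chain on $C$ that makes cold steps, except that an accepted move out of $C$ is cancelled. We then say that a *mark* occurs at the proposed point. Up to its first mark, $\xi$ coincides with the algorithm, and that mark is the exit. Let $\pi$ be the probability measure on $C$ with density proportional to $e^{-nf}$.

**Lemma 8.** *Let $k$ and $l\ge k+M_n$ lie in block $n$. Whatever the value of $\xi_k$, the law of $\xi_l$ is within $e^{-n^2}$ in total variation of a probability measure $\nu_l\asymp\pi$.*

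The proof is in the appendix.

We must also control the direction of the exit. A *gate* of $C$ is a convex, relatively open set $G\subset X$ of diameter less than $R$ that contains a point of $C$ with $f<H$ and a point with $f>H$. Fix a gate and put
$$G_n=\{y\in G:H+1/n<f(y)\le H+2/n\}.$$
The gate contains two closed balls of equal radius, one in $C\cap\{f<H\}$ and one in $\{f>H\}$. Each of the parallel segments joining corresponding points of the balls meets $G_n$ in length $\gtrsim1/n$, since $f$ is Lipschitz. By Fubini's theorem, $\mu(G_n)\gtrsim1/n$.

From a point $x$ of the first ball, a step in block $n$ therefore produces a mark in $G_n$ with probability $\gtrsim n^{-1}e^{-n(H-f(x))}$. Integrating this bound and (7) against $\pi$, we obtain in the setting of Lemma 8
$$\lambda_n\lesssim P(\text{mark in }G_n\text{ at step }l)\le P(\text{mark at step }l)\lesssim\lambda_n.\tag{10}$$

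A *window* is an interval of $3T_n$ times in block $n$.

**Lemma 9.** *From any point of $C$ at the beginning of a window, the following has probability $\gtrsim T_n\lambda_n$: within the window, the algorithm visits $\{f\le m_C+1/n\}$ and afterwards makes its first exit from $C$, landing in $G_n$.*

*Proof.* By (8) and (9), the probability of a mark during at most $3T_n$ steps of the block is $\lesssim1/n$, from any starting point. By the Markov property the expected number of such marks is also $\lesssim1/n$.

Let $A$ be the event that the first third of the window contains a mark, or contains no visit of $\xi$ to $\{f\le m_C+1/n\}$. Applying Lemma 8 every $M_n$ steps,
$$P(A)\lesssim n^{-1}+(1-\kappa n^{-d})^{\lfloor(T_n-1)/M_n\rfloor}\to0.$$
Let $Y$ count the marks in $G_n$ during the last third, and $Y'$ all marks during the last two thirds. By (10) and the Markov property,
$$EY\gtrsim T_n\lambda_n,\qquad E(Y1_A)\lesssim P(A)T_n\lambda_n,\qquad E(Y'-1)_+\lesssim\frac{P(Y'\ge1)}n\lesssim\frac{T_n\lambda_n}n.$$
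The indicator of the required event is at least $Y1_{A^c}-(Y'-1)_+$. Take expectations. ∎

Call the first exit *good* if it occurs in some block $n$, lands in $G_n$ with record at most $m_C+1/n$, and is followed by at least $3T_n$ further times of that block.

**Lemma 10.** *Let the algorithm be in $C$ at time $K$. Uniformly in its position:*

(a) *if $\sum L_n\lambda_n<\infty$, the probability of ever leaving $C$ tends to $0$ as $K\to\infty$;*

(b) *if $\sum L_n\lambda_n=\infty$, the probability of a good exit is bounded away from $0$ for large $K$.*

*Proof.* Discard the times before $K$, and cut each block into consecutive windows and a shorter remainder. Call a window *inner* if another window follows it in the same block. Let $\pi_\omega$ be the probability that no exit occurs before the window $\omega$, let $n(\omega)$ be its block, and put
$$\Sigma=\sum_{\omega\text{ inner}}\pi_\omega T_{n(\omega)}\lambda_{n(\omega)}.$$
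By Lemma 9, $P(\text{good exit})\gtrsim\Sigma$. By (10), applied from the beginning of each inner window, the probability of exiting in a window that follows an inner one is $\lesssim\Sigma$.

Any other exit occurs among the first or last $3T_n$ times of some block $n$. One of the following must then happen.

- The exit occurs by time $K^+$.
- It occurs in an excursion starting among the first $3T_n$ or the last $4T_n$ times of some block $n$.
- For some block $n$ of length at least $4T_n$, the $T_n$ times preceding its last $3T_n$ times contain no visit to $W$.

By (8), (9) and Lemma 1, the total probability of these events tends to $0$ as $K\to\infty$. Therefore
$$P(\text{exit})\lesssim\Sigma+o(1).\tag{11}$$

In case (a), $\Sigma$ is bounded by a tail of $\sum L_n\lambda_n$, and the claim follows. In case (b), the sum of $T_{n(\omega)}\lambda_{n(\omega)}$ over inner windows diverges, because these windows cover all but at most $6T_n$ times of each block and $\sum T_n\lambda_n<\infty$. Since $\Sigma\lesssim1$, the non-increasing sequence $\pi_\omega$ tends to $0$. So the exit is certain, and (11) gives $\Sigma\gtrsim1$ for large $K$. ∎

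**Theorem 2.** *Under Assumptions 1–6, the algorithm converges if and only if, for every cup $C$,*
$$\sum_k\frac{t_k\,e^{-\bar\varepsilon/t_k}}{Z_C(t_k)}=\infty.\tag{12}$$

*Proof.* For a cup, the series (12) converges or diverges together with $\sum L_n\lambda_n$.

*Necessity.* Suppose the series converges for a cup $C$, and start in the well of a lowest centre of $C$. With positive probability the algorithm stays in that well until any given time $K$. By Lemma 10(a), it then has positive probability of never leaving $C$, if $K$ is large.

*Sufficiency.* There is at least one cup, and $Z_C(t)\gtrsim t^d$, so (12) implies $\theta\ge\bar\varepsilon$. By Lemmas 6 and 7 it is enough to prove $P(f_\infty^*=m)=0$ for each $m=m_i>f^*$. We show that, from any state with record in $[m,m+\eta]$, the record eventually falls below $m$ with probability bounded away from $0$. Lévy's zero–one law, applied to the event $\{f_\infty^*<m\}$, then gives the result.

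Call the event that the record falls below $m$ an *escape*; the construction below stops as soon as one occurs. A component of $\{f\le H\}$ is *low* if $m_C<m$, a cup if $m_C=m$, and *shallow* if $m_C>m$. Put $T_n^*=\lceil e^{n(\bar\varepsilon-g/2)}\rceil$, which is the value of $T_n$ for cups.

*Step 1: reaching a cup or a low component.* By (2), there are arbitrarily late blocks with $L_n\ge3T_n^*$. Wait for one. Apply Lemma 5(a) with $r=m$ and $I=\{j:m_j\le m\}$. The mean time until an escape, a visit to $W_I$ or the end of the block is $\lesssim e^{n(\bar\varepsilon-g+6p\eta)}=o(T_n^*)$. So with probability $1-o(1)$ the algorithm escapes, or enters a cup or a low component with at least $T_n^*$ times of the block left.

*Step 2: low components.* Suppose the algorithm is in a low component with at least $T_n^*$ times of block $n$ left. Stop it at an escape, at the exit from the component, or after $T_n^*$ steps. Take $I=\{j:m_j<m\}$. Then $W_I$ is not visited before stopping, and every centre $z_j$ of the component has $h_{jI}<H-2g$.

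By Lemma 5(a), the mean duration is $\lesssim e^{n(\bar\varepsilon-2g+6p\eta)}=o(T_n^*)$. By (8) and Lemma 5(b), the probability of stopping through an exit is $\lesssim n^{-1}+e^{(7p\eta-2g)n}$. Hence an escape has probability $1-o(1)$.

*Step 3: shallow components.* Here $H-m_C<\bar\varepsilon-g$. Thus $\sum L_n\lambda_n=\infty$ by (2), $T_n=o(T_n^*)$, and $\lambda_nT_n^*\to\infty$. Suppose at least $T_n^*$ times of block $n$ are left. By Lemma 9, applied to consecutive windows, the exit occurs within $T_n^*/p$ steps with probability $1-o(1)$. By Lemma 10(b), with probability $\gtrsim1$ it occurs within that time and lands in $G_n$, for any prescribed gate.

*Step 4: a route from a cup to a low component.* Given a cup $C_0$, follow a segment from a point of $C_0$ to a global minimum. Suppose $C_\ell$ is defined and is not low. Let $u$ be the last point of the segment in $C_\ell$, let $v$ be the first later point with $f\le H$, and let $C_{\ell+1}$ be the component of $v$. The point $v$ exists because distinct components are at least $R$ apart. The components so obtained are distinct, so the route has at most $p$ of them and ends in a low one.

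We have $f(u)=f(v)=H$, and $f>H$ between $u$ and $v$. No trap has value $H$. Hence there are $u'\in C_\ell\cap S(u,R)$ and $v'\in C_{\ell+1}\cap S(v,R)$ with values below $H$. Take $u''$ on the segment just after $u$, with $\|u''-u'\|<R$. As the gate of $C_\ell$ take a thin convex neighbourhood of the segment $[u',u'']$.

If the record is at most $m+1/n$, a step from $G_n$ is hot. For large $n$, so are the steps from small neighbourhoods of any fixed finite set of points strictly between $u$ and $v$. Thus, with probability $\gtrsim1$, a bounded number of hot steps leads from $G_n$ to a neighbourhood of $u''$, along the segment, and into a neighbourhood of $v'$ in $C_{\ell+1}$.

*Step 5: following the route.* From a cup of the route at a late time, (12) and Lemma 10(b) give a good exit with probability $\gtrsim1$, in some block $n$. The record is then at most $m+1/n$, and at least $3T_n^*$ times of the block are left. By Steps 3 and 4, with probability $\gtrsim1$ the algorithm crosses the shallow components that come next on the route within $T_n^*+O(1)$ steps. It arrives either in a later cup of the route, where the argument is repeated, or in the low component, where Step 2 applies. There are at most $p$ repetitions, so the probability of escape is bounded away from $0$. ∎

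Since $Z_C\le\mu(X)$, the critical schedule $t_k=\bar\varepsilon/\log(k+2)$ always converges under Assumptions 1–6. For non-degenerate minima the criterion becomes explicit.

**Corollary.** *Let Assumptions 1–6 hold. Suppose that in each cup $C$ the value $m_C$ is attained at finitely many points, and that $f(x)-m_C\asymp\|x-z\|^2$ near each such point $z$. Then the algorithm converges if and only if*
$$\sum_kt_k^{1-d/2}e^{-\bar\varepsilon/t_k}=\infty.$$
*In particular, if $t_k=\bar\varepsilon/(\log k+\gamma\log\log k)$ for large $k$, it converges if and only if $\gamma\le d/2$. If $d\ne2$, there is no constant $c$ such that convergence is equivalent to $\sum e^{-c/t_k}=\infty$ for all schedules satisfying Assumption 3.*

*Proof.* The hypotheses and the convexity of $X$ give $Z_C(t)\asymp t^{d/2}$, so the first claim follows from Theorem 2. For the stated schedule, the terms of the series are of order $k^{-1}(\log k)^{d/2-1-\gamma}$, which gives the second claim. By Theorem 1, the only possible constant in the last claim is $c=\bar\varepsilon$. But for the same schedule, $\sum e^{-\bar\varepsilon/t_k}$ diverges exactly when $\gamma\le1$. ∎

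## 5. Conclusion

Under Assumptions 1–3, the constant $N\Delta F$ of [12] can be replaced by $\min\{\bar\varepsilon,D\}$, and by no smaller number. This constant never exceeds a parameter chosen by the user. Under Assumptions 1–6, the series (12) gives the necessary and sufficient condition asked for in [12], and it shows that the volume near a local minimum matters as well as the barrier. We have not decided the borderline $\limsup t_k\log k=\min\{\bar\varepsilon,D\}$ when one of Assumptions 4–6 fails, in particular when $\bar\varepsilon\ge D$ or the candidate distribution is not reversible.

## Appendix. Proof of Lemma 8

Let $Q_k$ be the transition kernel of $\xi$. By Assumption 5 it is reversible with respect to the probability measure $\pi_k$ on $C$ with density proportional to $we^{-f/t_k}$. In block $n$ we have $\pi_k\asymp\pi$. Put $\Gamma=e^{n(H-m_C-g)}$.

We first show that $Q_k$ has norm at most $1-\kappa/\Gamma$ on the functions of mean zero in $L^2(\pi_k)$. Let $V$ be the well of a lowest centre $z$ of $C$. Any $x\in C$ is joined to $z$ by a path on which all points after the first have $f<\max\{f(x),H-g\}$. Indeed, descend strictly to a well as in Lemma 1, move to its centre, and continue below the level $H-2g$.

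By continuity there are a neighbourhood $V_0$ of $x$ in $C$ and sets $V_1,\dots,V_N=V$ of positive measure in $C$ such that points of consecutive sets are less than $R$ apart and
$$f(u_\ell)\le\max\{f(u_0),H-g\}\le f(u_0)+H-m_C-g\qquad(u_0\in V_0,\ u_\ell\in V_\ell).\tag{13}$$
By repeating $V$ we can give $N$ either parity. Finitely many of the sets $V_0$ cover $C$.

For $\psi\in L^2(\pi_k)$, let $\bar\psi$ be its Lebesgue average over $V$, and put
$$\mathcal E_\pm(\psi)=\iint(\psi(x)\pm\psi(y))^2\,\pi_k(dx)Q_k(x,dy)=2\langle\psi,\psi\pm Q_k\psi\rangle_{\pi_k}.$$
By (13), the density of $\pi_k(dx)Q_k(x,dy)$ at $(u_{\ell-1},u_\ell)$ is at least $\kappa/\Gamma$ times the density of $\pi_k$ at $u_0$.

Write $\psi(u_0)-\psi(u_N)$ as a telescoping sum and apply the Cauchy–Schwarz inequality. Average over $u_\ell\in V_\ell$ for $\ell\ge1$, and integrate $u_0$ over $V_0$ against $\pi_k$. This gives
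$$\int_{V_0}(\psi-\bar\psi)^2d\pi_k\lesssim\Gamma\mathcal E_-(\psi).$$
The same argument applies to
$$\psi(u_0)-(-1)^N\psi(u_N)=\sum_{\ell=1}^N(-1)^{\ell-1}\big(\psi(u_{\ell-1})+\psi(u_\ell)\big).$$
Using both parities of $N$, it gives $\int_{V_0}(\psi\pm\bar\psi)^2d\pi_k\lesssim\Gamma\mathcal E_+(\psi)$ for both signs. Summing over the cover,
$$\operatorname{Var}_{\pi_k}\psi\lesssim\Gamma\mathcal E_-(\psi),\qquad\int\psi^2d\pi_k\lesssim\Gamma\mathcal E_+(\psi).$$
Since $Q_k$ is self-adjoint, the norm bound follows. By (13), the chain also moves away from any given point with probability at least $\kappa/\Gamma$ at each step of the block.

Next we account for the changing temperature. Let $F=\max f-f^*$ and $\delta_j=1/t_{j+1}-1/t_j$. Then
$$e^{-F\delta_j}\le\frac{d\pi_{j+1}}{d\pi_j}\le e^{F\delta_j},\qquad\sum_{k\le j<l}\delta_j\le1.$$
Since $\pi_jQ_j=\pi_j$, the measures $\nu_j=\pi_kQ_k\cdots Q_{j-1}$ satisfy $\nu_j\asymp\pi$ for $k\le j\le l$. For a signed measure $\zeta$ of total mass zero, write $\|\zeta\|_j$ for the $L^2(\pi_j)$ norm of $d\zeta/d\pi_j$. The norm bound gives
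$$\|\zeta Q_j\|_{j+1}\le e^{F\delta_j}(1-\kappa/\Gamma)\|\zeta\|_j.\tag{14}$$

Start $\xi$ from any point at time $k$. Except with probability at most $(1-\kappa/\Gamma)^{\lfloor M_n/2\rfloor}$, it moves within $M_n/2$ steps. Given that its first move is at step $j$, the law of $\xi_{j+1}$ has Lebesgue density $\lesssim\Gamma$. Its difference from $\nu_{j+1}$ therefore has norm at most $e^{O(n)}$. Apply (14) to the remaining steps, of which there are at least $M_n/2$. Since $M_n/\Gamma\ge e^{gn/4}$, the total variation distance between the law of $\xi_l$ and $\nu_l$ is at most $\exp\{O(n)-\kappa e^{gn/4}\}$, which is below $e^{-n^2}$ for large $n$. ∎
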